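\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\caln}{\mathcal{N}}
\newcommand{\calm}{\mathcal{M}}
\newcommand{\AO}{\mathrm{AO}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\E}{\mathbb{E}}

\title{One Gaussian Integral is Enough: Why the Noise in Differentially
Private Stochastic Optimisation Scales Linearly with the Batch Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of R\"ais\"a, J\"alk\"o and Honkela
(2024): over many iterations, the tight privacy bound of differentially
private stochastic gradient descent (DP-SGD) depends on the noise level
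$\sigma$ and the subsampling rate $q$ only through $\sigma/q$, so the required
noise is asymptotically linear in $q$. The original proof needs a growth bound
on the noise and a computer-assisted fourth-order expansion of a
Kullback-Leibler divergence. We need neither. Our proof evaluates one Gaussian
integral, and then uses the fact that extra noise cannot hurt privacy. The
resulting convergence is uniform in $\sigma$ and has an explicit rate, and $q$
may vary with the number of iterations $T$ as long as $q\sqrt{T}\to\infty$.
\end{abstract}

\section{Introduction}

Models trained on personal data can leak that data, and \emph{differential
privacy} (DP)~\citep{dwork2006} is the standard way to limit the leakage. In
deep learning it is usually obtained with DP-SGD~\citep{abadi2016}. Each of the
$T$ iterations of DP-SGD selects every record independently with probability
$q$, sums the clipped gradients of the selected records, and adds Gaussian
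noise of standard deviation $\sigma$.

Experiments favour large values of $q$~\citep{de2022}, and \citet{raisa2024}
gave a theoretical reason. The noisy sum is divided by $q$ to remove its bias,
after which the Gaussian noise contributes $\sigma^2/q^2$ to its variance. Let
$\sigma(q,T)$ be the least noise that meets a given privacy target. The main
result of \citet[Theorem~5.3 and Corollary~5.4]{raisa2024} says that, as
$T\to\infty$, scaling $\sigma$ and $q$ by a common factor has a vanishing effect
on the privacy bound, and that
\[
    \frac{\sigma(q,T)}{q\,\sigma(1,T)} \to 1 .
\]
Small batches therefore save no Gaussian noise in the limit, while they do add
sampling variance.

This paper proves that result by a much shorter argument. Our contributions are
as follows:
\begin{enumerate}
    \item In Section~\ref{sec:limit}, we prove the theorem and its corollary
    from one second-moment calculation and monotonicity in $\sigma$. We cite
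    only two facts, the worst-case output distributions of DP-SGD and the
    privacy curve of the ordinary Gaussian mechanism. The original proof also
    takes both as background.
    \item In Section~\ref{sec:rates}, we read off rates from the same
    inequalities. The error in the privacy bound is $O(\ln\nu/\nu)$ for
    $\nu=q\sqrt{T}$, uniformly in $\sigma$, and
    $\sigma(q,T)=q\,\sigma(1,T)+O(1)$.
\end{enumerate}

\subsection{Related Work}

Linear scaling of the noise was used as a heuristic~\citep{li2022,sander2023}
before \citet{raisa2024} gave what is, to our knowledge, its only previous
proof for tight accounting. We keep two of their ideas: replacing the random
inclusion of a record by its mean, and passing from total variation distance to
privacy bounds. Section~\ref{sec:discussion} describes what we remove. They
also have a separate result for $T=1$, completed by \citet{kalinin2024}, which
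we do not revisit.

Another possible route, noted by \citet{raisa2024}, is a central limit theorem
for the privacy loss~\citep{sommer2019,dong2022,bu2020}; see
\citet{tran2026} and \citet[Section~7.2]{feldman2026} for recent uses of such
approximations. Besides the limit theorem itself, this route needs moment
estimates for the logarithm of a mixture density. \citet{dong2026} expand that
logarithm in powers of $1/\sigma$ and identify the rescaled full-batch
mechanism as the high-noise limit, but they keep $T$ fixed. Our proof does not
use the privacy loss or a central limit theorem.

The tools we use are classical. Computing the second moment of a mixture with
two independent copies of the mixing variable is the method of
\citet{ingster2003}, and \citet[Lemma~9]{wu2020} give a general bound of this
kind for Gaussian mixtures with matching moments. In privacy accounting, the
same calculation has been used to compare the outputs on two neighbouring
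datasets~\citep{mironov2019,ertan2026}. We use it to compare an output with its
Gaussian approximation. The two monotonicity arguments are the textbook proofs
of P\'olya's theorem and of the convergence of
quantiles~\citep[Lemmas~2.11 and~21.2]{vaart1998}. We write all of these steps
out in full.

\section{Background}\label{sec:background}

We fix notation in Section~\ref{sec:dp}, and state the two cited facts in
Sections~\ref{sec:gauss} and~\ref{sec:dpsgd}. Throughout, $\epsilon\geq 0$ is
fixed, $\sigma>0$ and $q\in(0,1]$.

\subsection{Differential Privacy and Total Variation Distance}\label{sec:dp}

\begin{definition}\label{def:divergences}
    For distributions $P$ and $Q$, the hockey-stick divergence and the total
    variation distance are
    \[
        H(P,Q)=\sup_f\,(\E_P f-e^\epsilon\,\E_Q f),
        \qquad
        \TV(P,Q)=\sup_f\,|\E_P f-\E_Q f|,
    \]
    where $f$ ranges over measurable functions with values in $[0,1]$. We write
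    \[
        D(P,Q)=\max\{H(P,Q),H(Q,P)\}\in[0,1].
    \]
\end{definition}
A mechanism $\calm$ is $(\epsilon,\delta)$-DP if
$D(\calm(x),\calm(x'))\leq\delta$ whenever the datasets $x$ and $x'$ differ by
the addition or removal of a record. If $P$ has density $L$ with respect to
$R$, then $\E_R L=1$, and the Cauchy-Schwarz inequality gives
\begin{equation}\label{eq:cs}
    \TV(P,R)=\tfrac12\,\E_R|L-1|\leq\tfrac12\sqrt{\E_R L^2-1}.
\end{equation}

\subsection{The Gaussian Mechanism}\label{sec:gauss}

Let $\Phi$ and $\varphi$ be the standard normal distribution function and
density.
\begin{theorem}[{\citealp[Theorem~8]{balle2018}}]\label{thm:gauss}
    For any vector $m\neq 0$, we have
    $D(\caln(m,\sigma^2I),\caln(0,\sigma^2I))=g(\sigma/\|m\|_2)$, where
    \[
        g(s)=\Phi\Big(\frac{1}{2s}-\epsilon s\Big)
        -e^\epsilon\,\Phi\Big(-\frac{1}{2s}-\epsilon s\Big).
    \]
\end{theorem}
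Since $g'(s)=-s^{-2}\varphi(\frac{1}{2s}-\epsilon s)<0$, the function $g$
decreases strictly and continuously from $g(0+)=1$ to $g(\infty)=0$.

\subsection{Differentially Private SGD}\label{sec:dpsgd}

In each iteration of DP-SGD, every selected record contributes a vector of norm
at most $\Delta$, which may depend on the earlier outputs. All $T$ noisy sums
are released. For $\Delta=1$, the worst case is a single record that
contributes the number $1$ whenever it is selected. The outputs with and
without this record have the distributions
\[
    P_\sigma=\big(q\,\caln(1,\sigma^2)+(1-q)\,\caln(0,\sigma^2)\big)^{\otimes T},
    \qquad
    Q_\sigma=\caln(0,\sigma^2)^{\otimes T}.
\]
\begin{theorem}[{\citealp[Theorems~10 and~11]{zhu2022}}]\label{thm:pair}
    Every instance $\calm$ of DP-SGD with $\Delta=1$ satisfies
    $D(\calm(x),\calm(x'))\leq D(P_\sigma,Q_\sigma)$ for all neighbouring
    $x,x'$. The single-record instance attains equality.
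\end{theorem}
See also \citet{koskela2020} and \citet[Proposition~9]{lebeda2024}. Some works
account only for the direction $H(P_\sigma,Q_\sigma)$. Our proofs apply without
change to either direction alone.

\section{Accounting Oracles}\label{sec:oracles}

We state the results in the notation of \citet{raisa2024}.
\begin{definition}
    The accounting oracle $\AO_S(\sigma,\Delta,q,T,\epsilon)$ is the least
    $\delta$ for which every instance of DP-SGD with these parameters is
    $(\epsilon,\delta)$-DP. For a target $\delta\in(0,1)$, the required noise is
    \[
        \sigma(q,T)=\inf\{\sigma>0:\AO_S(\sigma,\Delta,q,T,\epsilon)\leq\delta\}.
    \]
\end{definition}
Dividing the outputs by $\Delta$ is invertible, so Theorem~\ref{thm:pair} gives
\begin{equation}\label{eq:oracle}
    \AO_S(\sigma,\Delta,q,T,\epsilon)=D(P_{\sigma/\Delta},Q_{\sigma/\Delta}).
\end{equation}
We need two standard properties of $D$.
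\begin{lemma}\label{lemma:basic}
    (1) $D(P_\sigma,Q_\sigma)$ is non-increasing in $\sigma$.
    (2) For any distributions $P,Q,R$, we have
    $|D(P,Q)-D(R,Q)|\leq e^\epsilon\,\TV(P,R)$.
\end{lemma}
\begin{proof}
    (1) Let $\tau>\sigma$ and $Z\sim\caln(0,(\tau^2-\sigma^2)I)$. The means of
    $f$ under $P_\tau$ and $Q_\tau$ are the means of $y\mapsto\E f(y+Z)$ under
    $P_\sigma$ and $Q_\sigma$.
    (2) Replacing $P$ by $R$ changes each $\E_P f$ in
    Definition~\ref{def:divergences} by at most $\TV(P,R)$.
\end{proof}

\section{The Limit of Many Compositions}\label{sec:limit}

If the record contributed its mean $q$ in every iteration, the output would be
Gaussian. We denote this distribution, and the norm of its mean, by
\[
    R_\sigma=\caln(q,\sigma^2)^{\otimes T},
    \qquad
    \nu=q\sqrt{T}.
\]
The only calculation in the proof is the following comparison.

\begin{lemma}\label{lemma:tv}
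    If $\nu\geq 1$, then $\TV(P_\sigma,R_\sigma)\leq\nu/\sigma^2$.
\end{lemma}
\begin{proof}
    Since $\TV\leq 1$, we may assume $\sigma^2\geq\nu\geq 1$. Let $n_a$ be the
    density of $\caln(a,\sigma^2)$. Completing the square gives
    \[
        n_a n_b/n_q=e^{(a-q)(b-q)/\sigma^2}\,n_{a+b-q}.
    \]
    Let $B,B'$ be independent $\mathrm{Bernoulli}(q)$ variables. A coordinate
    of $P_\sigma$ has density $p=\E\,n_B$, so $p^2=\E\,n_Bn_{B'}$ and
    \[
        \int\frac{p^2}{n_q}=\E\,e^W,
        \qquad\text{where } W=\frac{(B-q)(B'-q)}{\sigma^2}.
    \]
    Here $|W|\leq 1$, $\E W=0$ and $\E W^2=q^2(1-q)^2/\sigma^4$. As
    $e^w\leq 1+w+w^2$ for $|w|\leq 1$, we get $\E\,e^W\leq 1+q^2/\sigma^4$. The
    coordinates are independent, so $L=\mathrm{d}P_\sigma/\mathrm{d}R_\sigma$
    satisfies
    \[
        \E_{R_\sigma}L^2=(\E\,e^W)^T\leq e^{\nu^2/\sigma^4}
        \leq 1+2\nu^2/\sigma^4,
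    \]
    where the last step uses $\nu^2/\sigma^4\leq 1$. Now apply \eqref{eq:cs}.
\end{proof}

We measure the noise in units of $\nu$ by setting
$F_{q,T}(s)=D(P_{s\nu},Q_{s\nu})$. This function is non-increasing by
Lemma~\ref{lemma:basic}(1). Theorem~\ref{thm:gauss} gives
$D(R_{s\nu},Q_{s\nu})=g(s)$, so by Lemmas~\ref{lemma:basic}(2)
and~\ref{lemma:tv},
\begin{equation}\label{eq:key}
    |F_{q,T}(s)-g(s)|\leq\frac{e^\epsilon}{\nu s^2}
    \qquad\text{for all } s>0, \text{ if } \nu\geq 1.
\end{equation}
Both parts of the main result follow from \eqref{eq:key} and monotonicity. The
first is Theorem~5.3 of \citet{raisa2024}. We include a supremum over $\sigma$,
so the statement covers both a fixed $\sigma$ and any sequence $\sigma_T$.

\begin{theorem}\label{thm:main}
    For all $\epsilon\geq 0$, $\Delta>0$ and $q_1,q_2\in(0,1]$,
    \[
        \lim_{T\to\infty}\;\sup_{\sigma>0}\,
        \big|\AO_S(\sigma,\Delta,q_1,T,\epsilon)
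        -\AO_S(\sigma q_2/q_1,\Delta,q_2,T,\epsilon)\big|=0.
    \]
\end{theorem}
\begin{proof}
    By \eqref{eq:oracle}, the two terms are $F_{q_1,T}(s)$ and $F_{q_2,T}(s)$
    at the same point $s=\sigma/(\Delta q_1\sqrt{T})$. It is therefore enough
    to prove that $F_{q,T}\to g$ uniformly as $\nu\to\infty$.

    Let $\nu\geq 1$, $r>0$ and $\eta=e^\epsilon/(\nu r^2)$. For $s\geq r$, the
    difference in \eqref{eq:key} is at most $\eta$. For $s<r$, monotonicity
    puts both $F_{q,T}(s)$ and $g(s)$ in the interval $[g(r)-\eta,\,1]$. Hence
    \begin{equation}\label{eq:uniform}
        \sup_{s>0}|F_{q,T}(s)-g(s)|\leq 1-g(r)+\frac{e^\epsilon}{\nu r^2}.
    \end{equation}
    With $r=\nu^{-1/4}$, the right side tends to $0$ because $g(0+)=1$.
\end{proof}

The second part is their Corollary~5.4.

\begin{corollary}\label{cor:linear}
    For all $\epsilon\geq 0$, $\delta\in(0,1)$, $\Delta>0$ and $q\in(0,1]$,
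    \[
        \lim_{T\to\infty}\frac{\sigma(q,T)}{q\,\sigma(1,T)}=1.
    \]
\end{corollary}
\begin{proof}
    Let $s_*=g^{-1}(\delta)$, and take any $0<s_-<s_*<s_+$. Then
    $g(s_+)<\delta<g(s_-)$, so \eqref{eq:key} gives
    $F_{q,T}(s_+)<\delta<F_{q,T}(s_-)$ for all large $\nu$. By monotonicity,
    \begin{equation}\label{eq:sandwich}
        s_-\leq\frac{\sigma(q,T)}{\Delta q\sqrt{T}}\leq s_+.
    \end{equation}
    The middle term therefore tends to $s_*$. Dividing by the same limit for
    $q=1$ proves the claim.
\end{proof}

This completes the proof of the main result. The only limit we took was
$\nu\to\infty$, so both statements also hold for subsampling rates that depend
on $T$, provided that each satisfies $q\sqrt{T}\to\infty$.

\subsection{Rates of Convergence}\label{sec:rates}

Choosing $r$ and $s_\pm$ more carefully makes both limits quantitative.

\begin{corollary}\label{cor:rates}
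    Let $s_*=g^{-1}(\delta)$ and
    $\kappa=\varphi(\frac{1}{2s_*}-\epsilon s_*)$.
    \begin{enumerate}
        \item If $\nu>1$, then for every $\sigma>0$,
        \[
            \big|\AO_S(\sigma,\Delta,q,T,\epsilon)
            -\AO_S(\sigma/q,\Delta,1,T,\epsilon)\big|
            \leq e^\epsilon\,\frac{1+8\ln\nu}{\nu}.
        \]
        \item $\limsup_{\nu\to\infty}|\sigma(q,T)-q\,\sigma(1,T)|
        \leq\Delta e^\epsilon/\kappa$.
    \end{enumerate}
\end{corollary}
\begin{proof}
    When $q=1$ we have $P_\sigma=R_\sigma$, so $F_{1,T}=g$ and
    $\sigma(1,T)=\Delta s_*\sqrt{T}$.

    (1) The left side is thus bounded by \eqref{eq:uniform}. If $f_0$ and $f_1$
    are the densities of $\caln(0,r^2)$ and $\caln(1,r^2)$, then
    \[
        1-g(r)=\int\min\{f_1,e^\epsilon f_0\}
        \leq e^{\epsilon/2}\int\sqrt{f_0f_1}
        =e^{\epsilon/2}e^{-1/(8r^2)}.
    \]
    Take $r^{-2}=8\ln\nu$.

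    (2) Fix $c>e^\epsilon/\kappa$ and let $s_\pm=s_*\pm c/\nu$. As
    $\nu\to\infty$, we have $\nu(g(s_\pm)-\delta)\to\mp c\kappa/s_*^2$, while
    \eqref{eq:key} gives
    $\nu|F_{q,T}(s_\pm)-g(s_\pm)|\leq e^\epsilon/s_\pm^2\to e^\epsilon/s_*^2$.
    So $F_{q,T}(s_+)<\delta<F_{q,T}(s_-)$ for all large $\nu$. Then
    \eqref{eq:sandwich} holds, and it reads
    $|\sigma(q,T)-q\,\sigma(1,T)|\leq\Delta c$.
\end{proof}

\section{Discussion}\label{sec:discussion}

The proof of \citet{raisa2024} is supported by eleven appendix lemmas, and most
of its work goes into two intermediate theorems.

Their Theorem~5.1 shows that any noise sequence meeting the privacy target has
$\sigma_T^2=\Omega(T)$. This takes an entropy bound for the mean of the privacy
loss, a variance bound, and a tail estimate. We avoid the step by never
analysing an unknown noise sequence. We evaluate the oracle at the known levels
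$s\nu$, and monotonicity places the required noise between two of them.

Their Theorem~5.2 shows that $\TV(P_{\sigma_T},R_{\sigma_T})\to 0$ by way of the
Kullback-Leibler divergence, which contains the logarithm of a mixture. That
logarithm is expanded to fourth order by computer algebra, and an induction
over a purpose-built class of functions justifies differentiating under the
integral. The square of a mixture, in contrast, can be integrated exactly. The
cancellation of the low-order terms becomes the identity $\E W=0$.

Both intermediate theorems now follow as consequences. The first holds because
$\sigma_T\geq\sigma(q,T)\sim\Delta s_*q\sqrt{T}$. Lemma~\ref{lemma:tv} then
gives the second, with rate $O(T^{-1/2})$.

\paragraph{Limitations}
If $q$ varies with $T$, the condition $\nu\to\infty$ cannot be weakened to
$T\to\infty$. For fixed $\sigma$, $\Delta=1$ and $\nu\to\nu_0\in(0,\infty)$,
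the limit theorem of \citet{bu2020} gives the privacy bound $g(1/\mu)$ with
$\mu=\nu_0(e^{1/\sigma^2}-1)^{1/2}$, which exceeds $g(\sigma/\nu_0)$. Our
errors are also additive in $\delta$, so Corollary~\ref{cor:rates} does not
replace a numerical accountant at the small values of $\delta$ used in
practice.

\section{Conclusion}

The asymptotically linear relationship between the noise and the subsampling
rate of DP-SGD follows from one Gaussian integral and monotonicity in the noise
level. This recovers the main result of \citet{raisa2024} in full, and adds
uniformity in $\sigma$, rates of convergence, and subsampling rates that shrink
with $T$. The argument does not decide when $\sigma(q,T)/q$ is decreasing in
$q$ at a finite $T>1$, a question raised by their numerical results.

\begin{thebibliography}{99}

\bibitem[Abadi et~al.(2016)]{abadi2016}
M.~Abadi, A.~Chu, I.~Goodfellow, H.~B. McMahan, I.~Mironov, K.~Talwar and
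L.~Zhang. Deep learning with differential privacy. \emph{ACM CCS}, 2016.

\bibitem[Balle and Wang(2018)]{balle2018}
B.~Balle and Y.-X. Wang. Improving the Gaussian mechanism for differential
privacy: Analytical calibration and optimal denoising. \emph{ICML}, 2018.

\bibitem[Bu et~al.(2020)]{bu2020}
Z.~Bu, J.~Dong, Q.~Long and W.~J. Su. Deep learning with Gaussian differential
privacy. \emph{Harvard Data Science Review}, 2(3), 2020. arXiv:1911.11607.

\bibitem[De et~al.(2022)]{de2022}
S.~De, L.~Berrada, J.~Hayes, S.~L. Smith and B.~Balle. Unlocking high-accuracy
differentially private image classification through scale. arXiv:2204.13650,
2022.

\bibitem[Dong and \"Ozg\"ur(2026)]{dong2026}
A.~Dong and A.~\"Ozg\"ur. Less random, more private: What is the optimal
subsampling scheme for DP-SGD? arXiv:2605.07072, 2026.

\bibitem[Dong et~al.(2022)]{dong2022}
J.~Dong, A.~Roth and W.~J. Su. Gaussian differential privacy. \emph{Journal of
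the Royal Statistical Society, Series B}, 84(1), 2022.

\bibitem[Dwork et~al.(2006)]{dwork2006}
C.~Dwork, F.~McSherry, K.~Nissim and A.~Smith. Calibrating noise to sensitivity
in private data analysis. \emph{TCC}, 2006.

\bibitem[Ertan and van Dijk(2026)]{ertan2026}
M.~B. Ertan and M.~van Dijk. Closed-form noise calibration against membership
inference for random-allocation DP-SGD. arXiv:2610.09651, 2026.

\bibitem[Feldman et~al.(2026)]{feldman2026}
V.~Feldman, A.~McMillan and K.~Talwar. Counting on dummies: Privacy
amplification with observable counts and truncated batches. arXiv:2610.42139,
2026.

\bibitem[Ingster and Suslina(2003)]{ingster2003}
Yu.~I. Ingster and I.~A. Suslina. \emph{Nonparametric Goodness-of-Fit Testing
Under Gaussian Models}. Springer, 2003.

\bibitem[Kalinin(2024)]{kalinin2024}
N.~P. Kalinin. Notes on sampled Gaussian mechanism. arXiv:2409.04636, 2024.

\bibitem[Koskela et~al.(2020)]{koskela2020}
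A.~Koskela, J.~J\"alk\"o and A.~Honkela. Computing tight differential privacy
guarantees using FFT. \emph{AISTATS}, 2020.

\bibitem[Lebeda et~al.(2024)]{lebeda2024}
C.~J. Lebeda, M.~Regehr, G.~Kamath and T.~Steinke. Avoiding pitfalls for
privacy accounting of subsampled mechanisms under composition.
arXiv:2405.20769, 2024.

\bibitem[Li et~al.(2022)]{li2022}
X.~Li, F.~Tram\`er, P.~Liang and T.~Hashimoto. Large language models can be
strong differentially private learners. \emph{ICLR}, 2022.

\bibitem[Mironov et~al.(2019)]{mironov2019}
I.~Mironov, K.~Talwar and L.~Zhang. R\'enyi differential privacy of the sampled
Gaussian mechanism. arXiv:1908.10530, 2019.

\bibitem[R\"ais\"a et~al.(2024)]{raisa2024}
O.~R\"ais\"a, J.~J\"alk\"o and A.~Honkela. Subsampling is not magic: Why large
batch sizes work for differentially private stochastic optimisation.
\emph{ICML}, 2024. arXiv:2402.03990.

\bibitem[Sander et~al.(2023)]{sander2023}
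T.~Sander, P.~Stock and A.~Sablayrolles. TAN without a burn: Scaling laws of
DP-SGD. \emph{ICML}, 2023.

\bibitem[Sommer et~al.(2019)]{sommer2019}
D.~M. Sommer, S.~Meiser and E.~Mohammadi. Privacy loss classes: The central
limit theorem in differential privacy. \emph{Proceedings on Privacy Enhancing
Technologies}, 2019(2).

\bibitem[Tran et~al.(2026)]{tran2026}
L.~Tran, A.~Koskela, O.~R\"ais\"a and A.~Honkela. $f$-differential privacy
filters: Validity and approximate solutions. arXiv:2602.06756, 2026.

\bibitem[van der Vaart(1998)]{vaart1998}
A.~W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press,
1998.

\bibitem[Wu and Yang(2020)]{wu2020}
Y.~Wu and P.~Yang. Optimal estimation of Gaussian mixtures via denoised method
of moments. \emph{Annals of Statistics}, 48(4), 2020. arXiv:1807.07237.

\bibitem[Zhu et~al.(2022)]{zhu2022}
Y.~Zhu, J.~Dong and Y.-X. Wang. Optimal accounting of differential privacy via
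characteristic function. \emph{AISTATS}, 2022.

\end{thebibliography}

\end{document}
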